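\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\gap}{\textsf{GAP}}
\newcommand{\ggap}{\textsf{Group GAP}}

\title{Generalized Assignment with Groups Beyond Half the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \ggap, in which items that are divided into groups are packed in $m$
unit bins. The profit of an item depends on its bin, and is collected only if its
whole group is packed. Kulik, Sarpatwar, Schieber and Shachnai gave a
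$\frac16$-approximation for groups of size at most $\frac m2$, and asked whether any
constant ratio is possible for larger groups.

Our main result is a randomized algorithm for the same instances with ratio
$\frac12(1-e^{-1/2})-\eps$, which exceeds $0.196$ for small $\eps$. We also answer
their question, giving a constant ratio for groups of size up to $\frac{2m}3$. The
fraction $\frac23$ is optimal unless $\mathsf P=\mathsf{NP}$. Finally, under the
Small-Set Expansion Hypothesis, we show that no constant ratio above $\frac14$ is
possible, even for groups of size at most $2$. The previous upper bound for groups
of size at most $\frac m2$ was $\frac12$. Our main tool is a rounding of the
configuration LP that packs \emph{every} item of a prescribed set, while keeping
almost a $1-e^{-1}$ fraction of the profit.
\end{abstract}

\section{Introduction}

In the \emph{generalized assignment problem} (\gap), items are placed in bins of
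bounded capacity, and the profit of an item depends on where it is placed. In many
allocation tasks an item is useful only together with other items. This leads to
\ggap, introduced in~\cite{KSSS19}. The input is a set $I$ of items, a partition
$\cG$ of $I$ into \emph{groups}, and bins $[m]=\{1,\dots,m\}$ of capacity $1$. Item
$i$ has size $s_i\in(0,1]$, and profit $p_{i,j}\ge0$ in bin $j$. A solution selects
some groups and packs all of their items. We seek a solution of maximum profit, and
denote this maximum by $\OPT$. We write \ggap$(\delta)$ for the instances in which
every group has total size at most $\delta m$.

As an example, taken from~\cite{KSSS19}, let the bins be servers and let each group
be the segments of a video. A video can be offered only when all of its segments are
stored, and the revenue from a segment depends on the location of its server. A
segment must therefore be given space even when it earns nothing by itself.

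\subsection{Prior Work}

For \gap, Fleischer et al.~\cite{FGMS11} obtained the ratio $1-e^{-1}$ by rounding
the configuration LP. Feige and Vondr\'ak~\cite{FV06} improved this by a small
constant.\footnote{A $c$-approximation runs in polynomial time and returns a feasible
solution of profit at least $c\cdot\OPT$. For a randomized algorithm, the solution
is always feasible and the bound is on the expected profit.} Both algorithms may
leave any item unpacked, so they do not respect groups.

Chen and Zhang~\cite{CZ16} treated the special case of \ggap$(\delta)$ in which
profits do not depend on the bins. Assuming $\mathsf P\ne\mathsf{NP}$, they ruled out
every constant ratio for $\delta>\frac23$, and every constant ratio above $\frac12$
for $\delta>\frac13$. For this special case they also gave a
$(\frac12-\eps)$-approximation when $\delta\le\frac23$.

The closest work to ours is that of Kulik, Sarpatwar, Schieber and
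Shachnai~\cite{KSSS19}, which builds on Adany et al.~\cite{AF16}. Their
$\frac16$-approximation for \ggap$(\frac12)$ is the best that we are aware of. It
selects groups of total size at most $\frac m2$ by submodular maximization, losing a
factor of $3$. It then packs these groups, losing a factor of $2$. They observe that
the factor $3$ is tight. They conjecture that the selection ratio tends to
$1-e^{-1/2}$ as the groups become very small, and they leave open whether
\ggap$(\delta)$ has a constant ratio for any $\delta>\frac12$.

\subsection{Contribution and Techniques}

Throughout the paper, let
\[
\alpha=1-e^{-1},\qquad f(\theta)=\tfrac12(1-e^{-\theta}),\qquad
\rho=f(\tfrac12)=0.1967\ldots
\]
We prove three results.
\begin{itemize}
\item For every fixed $\eps>0$, \ggap$(\frac12)$ has a randomized
$(\rho-\eps)$-approximation (Theorem~\ref{thm:main}). Thus the ratio that the
conjecture of~\cite{KSSS19} would give for very small groups holds for all groups of
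size at most $\frac m2$.
\item \ggap$(\frac23)$ has a deterministic $0.109$-approximation
(Theorem~\ref{thm:large}). Together with~\cite{CZ16}, this shows that a constant ratio
exists exactly when $\delta\le\frac23$, unless $\mathsf P=\mathsf{NP}$.
\item Under the Small-Set Expansion Hypothesis, every constant ratio above $\frac14$
is NP-hard to achieve, for every $\delta>0$ (Theorem~\ref{thm:hard}).
\end{itemize}
Under this hypothesis, the upper and lower bounds for \ggap$(\frac12)$ now differ by a
factor below $1.28$. Previously they differed by a factor of $3$.

The factor $3$ in~\cite{KSSS19} arises, for example, when the optimum consists of three
groups of size $\frac m3$. We overcome it by packing two such groups, and so using
more than half the capacity. We show that among any three sets that fit together in
the bins, some two can be packed with a constant fraction of the bins left empty. We
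then show that such a set can be packed \emph{completely}, with almost an $\alpha$
fraction of its best profit. The same holds for any set of size at most $\frac m2$.
The starting point is the rounding of~\cite{FGMS11}, which picks some items several
times and misses others. If the LP covers all items almost fully, then the surplus
copies and the missed items have nearly the same size distribution. The missed items
can therefore take the places of the surplus copies.

The hardness result exploits items that occupy a bin and earn nothing. Selecting a
$\theta$ fraction as many groups as the optimum blocks about a $\theta$ fraction of
the bins. We show that it is hard to keep the profitable items of the selected groups
away from the blocked bins. This leaves a fraction $\theta(1-\theta)\le\frac14$ of the
optimal profit.

\section{Approximation Algorithm}

We first state the tools, and then combine them into an algorithm for
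\ggap$(\frac12)$. Fix a rational $\eps\in(0,1)$.

\subsection{Basic Definitions and Tools}

For a set $T$ of items, let $s(T)=\sum_{i\in T}s_i$. An \emph{assignment} of $T$ is a
partition $(U_1,\dots,U_m)$ of $T$, and its profit is $\sum_j\sum_{i\in U_j}p_{i,j}$.
It is a \emph{packing} if every \emph{load} $s(U_j)$ is at most $1$. It is
\emph{almost feasible} if deleting at most one item from each bin makes all loads at
most $1$. If $T$ has a packing, we call it \emph{packable}, and let $\opt(T)$ be the
largest profit of a packing of $T$. For $X\subseteq\cG$, let $I(X)$ be the union of the
groups in $X$, and let $s(X)=s(I(X))$.

\begin{observation}\label{obs:insert}
Let $s(T)\le\sigma m$. In any packing of a subset of $T$, the least loaded bin has room
for an item of size at most $1-\sigma$.
\end{observation}

\subsubsection{Two Relaxations}

Let $\phi(T)$ be the value of the assignment LP for $T$, that is,
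\[
\phi(T)=\max\Big\{\sum_{i\in T,\,j\in[m]}p_{i,j}x_{i,j}\ :\
\sum_jx_{i,j}\le1\ \ \forall i,\quad \sum_is_ix_{i,j}\le1\ \ \forall j,\quad x\ge0\Big\}.
\]
For $X\subseteq\cG$ let $\psi(X)=\phi(I(X))$. Both functions are non-negative and
monotone. We use Theorems 1, 3 and 4 of~\cite{KSSS19}, in the following form. Part (a)
rests on the rounding of Shmoys and Tardos~\cite{ST93}.

\begin{theorem}[\cite{KSSS19}]\label{thm:ksss}
The functions $\phi$ and $\psi$ are submodular. Given $X\subseteq\cG$, one can find in
polynomial time
\begin{enumerate}
\item[(a)] an almost feasible assignment of $I(X)$ of profit at least $\psi(X)$, if
$s(X)\le m$;
\item[(b)] a packing of $I(X)$ of profit at least $\psi(X)/2$, if $s(X)\le m/2$.
\end{enumerate}
\end{theorem}

A \emph{configuration} is a set $C\subseteq T$ with $s(C)\le1$. The \emph{configuration
LP} for $T$ has a variable $y_{j,C}\ge0$ for each bin $j$ and configuration $C$. It
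maximizes $p(y)=\sum_{j,C}y_{j,C}\sum_{i\in C}p_{i,j}$ subject to
\[
\sum_Cy_{j,C}\le1\quad\forall j\in[m],\qquad\qquad
x_i:=\sum_j\sum_{C\ni i}y_{j,C}\le1\quad\forall i\in T.
\]
Every solution satisfies $p(y)\le\phi(T)$. We call a solution \emph{complete} if
$x_i=1$ for all $i\in T$. A packing of $T$ gives a complete solution of the same profit.

\begin{theorem}[\cite{FGMS11}]\label{thm:fgms}
For every fixed $\eta>0$, a solution of the configuration LP of value at least $1-\eta$
times the optimum can be found in polynomial time. Given a solution $y$, let each bin
$j$ independently draw configuration $C$ with probability $y_{j,C}$, and the empty set
with the remaining probability. Keep each drawn item only in the most profitable bin
that drew it. Then the expected profit is at least $\alpha\,p(y)$. Both statements
also hold for bins of different capacities.
\end{theorem}

\subsubsection{Complete Packings}

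The next theorem is our main tool. It is proved in Section~\ref{sec:pack}.

\begin{theorem}\label{thm:pack}
There are a constant $m_0=m_0(\eps)\ge200$ and a randomized polynomial time procedure
\textsc{Pack} with the following property. Given $T\subseteq I$, the procedure returns a
packing of $T$ or fails, where failure counts as profit $0$. Its expected profit is at
least $\alpha\cdot\opt(T)-\eps\phi(T)$ whenever $T$ is packable and one of the
following holds:
\begin{enumerate}
\item[(a)] $s(T)\le m/2$;
\item[(b)] $m\ge m_0$, and $T$ fits in $m-\lfloor m/200\rfloor$ bins;
\item[(c)] $m<m_0$ and $s(T)\le2m/3$.
\end{enumerate}
\end{theorem}

Condition (b) is supplied by the following lemma, proved in Section~\ref{sec:free}.

\begin{lemma}\label{lem:free}
Let $m\ge200$, and let $T_1,T_2,T_3$ be disjoint sets of items whose union is packable
and has size at least $m/10$. Then the union of some two of them fits in
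$m-\lfloor m/200\rfloor$ bins.
\end{lemma}

\subsubsection{Greedy Extension}

Let $B,\cR\subseteq\cG$ be disjoint, with $s(B)\le m/2$. The procedure
$\textsc{Greedy}(B,\cR)$ starts with $X=B$. While $\cR\not\subseteq X$, it finds
$G\in\cR\setminus X$ maximizing $(\psi(X\cup\{G\})-\psi(X))/s(G)$. It adds $G$ to $X$ if
$s(X)+s(G)\le m/2$, and stops otherwise. Finally it returns $X$. The analysis is the
standard one, as in~\cite{S04,KSSS19}.

\begin{lemma}\label{lem:greedy}
Let $r\ge0$, and suppose that every group in $\cR$ has size at most $\eps r$. Let
$R\subseteq\cR$ and $a,c\ge0$ satisfy $s(R)\le r$, $\psi(B)\ge a$ and
$\psi(B\cup R)\ge a+c$. Then, for every $\theta\ge0$ with $\theta r\le m/2-s(B)$, the
output satisfies $\psi(X)\ge a+(1-e^{-\theta}-\eps)c$.
\end{lemma}

\begin{proof}
The claim is clear if $\cR\subseteq X$ at the end. Otherwise $r>0$. Consider the quantity
$\Delta=\max\{0,a+c-\psi(X)\}$, which is initially at most $c$. By submodularity, the
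marginal values of the groups in $R\setminus X$ sum to at least $\Delta$. Hence the chosen
group $G$ has marginal value at least $\Delta\,s(G)/r$, and adding it multiplies $\Delta$
by at most $e^{-s(G)/r}$. When the procedure stops, the added groups have total size
more than $m/2-s(B)-\eps r\ge(\theta-\eps)r$. At that point
$\Delta\le c\cdot\min\{1,e^{-(\theta-\eps)}\}\le c\,(e^{-\theta}+\eps)$.
\end{proof}

We compare the resulting solutions using the next inequalities.

\begin{lemma}\label{lem:num}
Let $a,b,c\ge0$ and $\theta\in[0,\frac12]$, and put
\[
v=\max\Big\{\alpha a,\ \ \frac a2+f(\theta)c,\ \ \frac b2+f(1-\theta)c\Big\}.
\]
Then (i) $v\ge\rho(a+b+c)$ if $b=0$, and (ii) $\max\{v,f(1)c\}\ge\rho(a+b+c)$ for every $b$.
\end{lemma}

\begin{proof}
By scaling we may assume $a+b+c=1$. Suppose $v<\rho$, and let $x=e^{\theta-1}$. Then
\begin{equation}\label{eq:num}
a<\frac\rho\alpha<0.312,\qquad a+c<2\rho+\frac c{ex},\qquad b+c<2\rho+cx.
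\end{equation}

(i) Let $u=e^{-1/2}$, so that $2\rho=1-u$. Since $a+c=1$, the second inequality
in~\eqref{eq:num} gives $x<cu$. The third then gives
\[
0<1-u-c+uc^2=(1-c)\big(1-u(1+c)\big).
\]
Hence $c<\sqrt e-1<0.649$, and $a+c<0.961$, a contradiction.

(ii) Suppose also that $f(1)c<\rho$, so $c<2\rho/\alpha<0.623$. The first and third
inequalities in~\eqref{eq:num} give $1<0.312+0.394+0.623x$, and thus $x>0.47$. The
function $x+1/(ex)$ decreases on $(0,e^{-1/2}]$, and our $x$ lies in this interval.
Therefore $x+1/(ex)<1.26$. Adding the second and third inequalities now gives
$1<4\rho+0.26c<0.95$, a contradiction.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} guesses the most profitable groups of an optimal solution.
For each subset of these groups it tries two options: packing the subset alone, and
extending it greedily to half the capacity. The split into two or three parts in the
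analysis parallels the proof of Theorem~2 in~\cite{KSSS19}. The gain comes from the
calls to \textsc{Pack}.

\begin{algorithm}[ht]
\caption{Algorithm for \ggap$(\frac12)$}\label{alg:main}
\begin{algorithmic}[1]
\For{every $L\subseteq\cG$ with $|L|\le\lceil\eps^{-2}\rceil$ and $s(L)\le m$}
  \State Let $r=m-s(L)$ and $\cR=\{G\in\cG\setminus L: s(G)\le\eps r\}$.
  \For{every $B\subseteq L$}
    \State\label{step:pack} Run $\textsc{Pack}(I(B))$.
    \State\label{step:greedy} If $s(B)\le m/2$, compute $X=\textsc{Greedy}(B,\cR)$ and
    pack $I(X)$ by Theorem~\ref{thm:ksss}(b).
  \EndFor
\EndFor
\State Return the most profitable packing found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is a randomized $(\rho-5\eps)$-approximation for
\ggap$(\frac12)$, where $\rho=\frac12(1-e^{-1/2})>0.1967$.
\end{theorem}

\begin{proof}
For fixed $\eps$ the running time is polynomial. Every packing found consists of whole
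groups, so the output is feasible.

Let $O$ be the groups of an optimal solution. For $X\subseteq O$, let $w(X)$ be the profit
of $I(X)$ in that solution. Then $w$ is additive, and $w(X)\le\opt(I(X))\le\psi(X)$.
Consider the iteration in which $L$ consists of the $\min\{|O|,\lceil\eps^{-2}\rceil\}$
groups of $O$ with the largest $w$-values, and let $R=O\cap\cR$. The groups of
$O\setminus L$ have total size at most $r$, so fewer than $1/\eps$ of them lie outside
$\cR$. Each of them has $w$-value at most $\eps^2\OPT$. Hence
\[
W:=w(L)+w(R)\ge(1-\eps)\OPT.
\]

Say that a number $t$ is \emph{attained} if some step of this iteration has expected
profit at least $t-4\eps\OPT$. It suffices to show that $\rho W$ is attained.
Lemma~\ref{lem:greedy} and Theorem~\ref{thm:ksss}(b) show that Step~\ref{step:greedy} attains
\begin{equation}\label{eq:ext}
\tfrac12w(B)+f(\theta)\,w(R)\qquad
\text{for all $B\subseteq L$ and $\theta\ge0$ with } \theta r\le m/2-s(B).
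\end{equation}

Partition $L$ into \emph{parts} as follows. Start with single groups, and keep merging two
parts whose total size is at most $m/2$. In the end each part has size at most $m/2$, and
any two parts have total size above $m/2$. Thus there are at most three parts. By
Theorem~\ref{thm:ksss}(b), each part has $\psi$-value at most $2\OPT$. By submodularity,
a union $B$ of at most two parts has $\psi(B)\le4\OPT$. So Step~\ref{step:pack} attains
$\alpha w(B)$ for such a union, provided that $I(B)$ meets a condition of
Theorem~\ref{thm:pack}.

\smallskip\noindent\textbf{Case 1: three parts.}
Some union $A$ of two parts meets a condition of Theorem~\ref{thm:pack}. For $m\ge m_0$
this follows from Lemma~\ref{lem:free}, and for $m<m_0$ we take the two smallest parts.
Hence $\alpha w(A)$ is attained. The remaining part $B$ satisfies $s(B)+r=m-s(A)<m/2$.
So~\eqref{eq:ext} applies with $\theta=1$, and $\frac\alpha2(w(B)+w(R))$ is attained. One
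of these two numbers is at least $\alpha W/3\ge\rho W$.

\smallskip\noindent\textbf{Case 2: at most two parts.}
Call the parts $B_1,B_2$, allowing empty parts, where $s(B_1)\ge s(B_2)$. We have
$r=(m/2-s(B_1))+(m/2-s(B_2))$. Hence there is $\theta\in[0,\frac12]$ with
\[
\theta r=m/2-s(B_1),\qquad(1-\theta)r=m/2-s(B_2).
\]
Put $a=w(B_1)$, $b=w(B_2)$ and $c=w(R)$. By Theorem~\ref{thm:pack}(a) and~\eqref{eq:ext},
the number $v$ of Lemma~\ref{lem:num} is attained. If $B_2=\emptyset$, part (i) of that
lemma gives $v\ge\rho W$. Otherwise $r<m/2$. Then~\eqref{eq:ext} with $B=\emptyset$ shows
that $f(1)c$ is attained as well, and part (ii) completes the proof.
\end{proof}

\section{Packing a Prescribed Set}\label{sec:pack}

This section proves Theorem~\ref{thm:pack}. Let $\gamma=\eps^2/2000$ and
$m_0=\lceil\gamma^{-7}\rceil$. We first allow a few \emph{extra} unit bins, in which
items earn nothing. The $m$ given bins are called \emph{real}. In the proof, items take
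the places of larger items, in the spirit of linear grouping~\cite{FL81}.

\begin{lemma}\label{lem:extra}
Let $m\ge m_0$, and suppose that the configuration LP for $T$ has a complete solution of
value $P$. There is a randomized polynomial time algorithm that either fails, or packs all
of $T$ in the real bins and at most $3\gamma m$ extra bins. Its expected profit is at
least $\alpha P-2\gamma\phi(T)$.
\end{lemma}

\begin{proof}
Write $\Phi=\phi(T)$. If $\Phi=0$ then $P=0$, and the algorithm may fail, so assume
$\Phi>0$. The existence of a complete solution implies $s(T)\le m$.

\smallskip\noindent\emph{An almost complete solution.}
Let $M=2\Phi/(\gamma^2m)$. Apply Theorem~\ref{thm:fgms} with $\eta=\gamma^3/3$ and the
profits $p_{i,j}+Ms_i$. Let $y$ be the solution found, and let
$\Delta=\sum_{i\in T}s_i(1-x_i)$ be the size that it leaves uncovered. Then
$p(y)+M(s(T)-\Delta)\ge(1-\eta)(P+Ms(T))$, and so
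\[
p(y)-M\Delta\ge P-\eta(\Phi+Mm)\ge P-\gamma\Phi.
\]
Since $p(y)\le\Phi$, we conclude that
\begin{equation}\label{eq:lp}
p(y)\ge P-\gamma\Phi\qquad\text{and}\qquad\Delta\le2\Phi/M=\gamma^2m.
\end{equation}

\noindent\emph{Sampling.}
Round $y$ as in Theorem~\ref{thm:fgms}, using the original profits. Let $C_j$ be the
configuration drawn by bin $j$. Each deleted copy of an item $i$ leaves a \emph{hole} of
size $s_i$ in its bin. An item that lies in no $C_j$ is \emph{missing}.

Number the items of size above $\gamma$ as $1,\dots,n'$, in non-increasing order of size.
Note that $n'\le m/\gamma$. For $0\le\ell\le n'$ let
\[
D_\ell=\ell-\sum_{j\in[m]}|C_j\cap[\ell]|.
\]
This is the number of missing items in $[\ell]$, minus the number of holes left by items
in $[\ell]$. By~\eqref{eq:lp},
$\E D_\ell=\sum_{i\le\ell}(1-x_i)\le\Delta/\gamma\le\gamma m$. The terms $|C_j\cap[\ell]|$
are independent and lie in $[0,1/\gamma]$, so $D_\ell$ has variance at most $m/\gamma^2$.
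Chebyshev's inequality gives $\Pr[D_\ell>2\gamma m]\le1/(\gamma^4m)$.

There are at most $\gamma^{-2}$ multiples of $\lceil\gamma m\rceil$ in $[n']$. With
probability at least $1-1/(\gamma^6m)\ge1-\gamma$, all of them satisfy
$D_\ell\le2\gamma m$. Since $D_0=0$ and $D_{\ell+1}\le D_\ell+1$, it then follows that
\begin{equation}\label{eq:deficit}
D_\ell\le3\gamma m\qquad\text{for all }\ell.
\end{equation}
The algorithm fails if~\eqref{eq:deficit} is violated. The rounded profit never exceeds
$\Phi$, so the expected profit is at least
$\alpha p(y)-\gamma\Phi\ge\alpha P-2\gamma\Phi$.

\smallskip\noindent\emph{Placing the missing items.}
Scan the missing items of $[n']$ in order. Put each one in an unused hole left by an
earlier item, if there is such a hole, and in a new extra bin otherwise. When item $\ell$
opens an extra bin, all holes left by $[\ell]$ are in use. The number of extra bins then
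equals $D_\ell$, which is at most $3\gamma m$.

Finally, add the missing items of size at most $\gamma$. Open a new extra bin only when no
existing bin has room. When this happens, all existing bins have load above $1-\gamma$. So
the total number of bins becomes at most $m/(1-\gamma)+1\le m+3\gamma m$. None of these
insertions decreases the profit.
\end{proof}

It remains to dispose of the extra bins.

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
We give one routine for each condition. \textsc{Pack} runs the routines that apply to the
given value of $m$, and returns the best packing of $T$ found. A routine fails if one of
its steps cannot be carried out.

\smallskip\noindent\textbf{Condition (c).}
This also covers condition (a) when $m<m_0$. As $T$ is packable, it has at most $2m$ items
of size above $\frac13$. Enumerate the constantly many ways to pack them. For each way,
apply Theorem~\ref{thm:fgms} with $\eta=\eps$ to the other items and the remaining
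capacities. Then add the items left over, using Observation~\ref{obs:insert} with
$\sigma=\frac23$. When the enumerated choice agrees with a best packing of $T$, the expected
profit is at least $\alpha(1-\eps)\opt(T)\ge\alpha\cdot\opt(T)-\eps\phi(T)$.

\smallskip\noindent\textbf{Condition (b).}
Let $k=\lfloor m/200\rfloor\ge m/400$ and $d=\lceil3\gamma m\rceil\le4\gamma m$, and put
$\lambda=d/k\le1600\gamma<1$. Add to $T$ a set of $d$ dummy items of size $1$ and profit
$0$. This does not change $\phi(T)$.

The enlarged set has a complete solution of value at least $(1-\lambda)\opt(T)$. To see
this, give weight $1-\lambda$ to a best packing of $T$, and weight $\lambda$ to a packing
of $T$ with $k$ empty bins. In each of these $k$ bins, replace the empty configuration by
the $d$ dummy singletons, each of weight $\lambda/d$. Each dummy is then covered to the
extent $k\lambda/d=1$.

Apply Lemma~\ref{lem:extra} to the enlarged set, and delete the dummies. Each dummy was
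alone in its bin, so at most $m$ bins remain non-empty. We can therefore move the contents
of the non-empty extra bins to distinct empty real bins. The expected profit is at least
$\alpha\cdot\opt(T)-1602\gamma\phi(T)$, and $1602\gamma\le\eps$.

\smallskip\noindent\textbf{Condition (a), with $m\ge m_0$.}
Apply Lemma~\ref{lem:extra} with $P=\opt(T)$, and unpack the extra bins. Call an item
\emph{big} if its size exceeds $\frac12$. By Observation~\ref{obs:insert}, the unpacked items
that are not big can all be added at the end. Thus we only need to place the
$g\le3\gamma m$ unpacked big items, and we may assume $g\ge1$.

Let $m-d$ be the number of big items in $T$. Since $s(T)\le m/2$, we have $d\ge1$. The set
$F$ of real bins without a big item has $d+g$ members.

If $d\ge\sqrt\gamma\,m$, empty the $g$ least profitable bins of $F$, and put the unpacked
big items in them. This loses at most a fraction $g/d\le3\sqrt\gamma$ of the profit.

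If $d<\sqrt\gamma\,m$, then $m-d-g\ge m/2\ge d$ real bins hold a big item. Empty the $d$
least profitable of them, losing at most a fraction $2\sqrt\gamma$ of the profit. Now $d+g$
big items are unpacked. Put the $d$ largest in the emptied bins, and put the $g$ smallest
in the $g$ least loaded bins of $F$, one in each. To verify that they fit, let $t$ be the
largest size among these $g$ items, and let $y$ be the largest previous load among these
$g$ bins. The $d$ other bins of $F$ each have load at least $y$, and the $d$ items placed
in the emptied bins each have size at least $t$. There are $m-2d$ further big items. Hence
\[
\frac m2\ge s(T)\ge d(y+t)+\frac{m-2d}2,
\]
which gives $y+t\le1$.

In both cases the expected profit is at least
$\alpha\cdot\opt(T)-(2\gamma+3\sqrt\gamma)\phi(T)$, and $2\gamma+3\sqrt\gamma\le\eps$.
\end{proof}

\section{Freeing Bins}\label{sec:free}

To prove Lemma~\ref{lem:free}, we remove a set that holds a large share of the largest
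items. The space that it frees can be used by any smaller item.

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Fix a packing of $T_1\cup T_2\cup T_3$, and list its items in non-increasing order of size.
Let $Q$ be the shortest prefix with $s(Q)\ge m/10$. Then $s(Q)\le m/10+1\le m/8$. By
symmetry, we may assume $s(Q\cap T_3)\ge m/30$.

Let $k=\lfloor m/200\rfloor$, and let $K$ be the $2k$ bins that contain the least total size
of items from $Q$. At least $m/2$ bins lie outside $K$. So each bin of $K$ contains items
from $Q$ of total size at most $\frac14$.

Delete $T_3$. The items of $Q\cap T_3$ outside $K$ leave holes of total size at least
$m/30-k/2\ge4k$. Now empty the bins of $K$. Their items from $Q$ can be returned to $k$ of
these bins, by combining the bins in pairs. Their other items have total size at most $2k$,
and none of them is larger than any hole.

Insert these other items in non-increasing order of size, each into any hole with enough
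room. Suppose that an item $i$ does not fit. Then no hole is empty, so every hole has load
at least $s_i$ and free space less than $s_i$. Every hole is thus more than half full, and
the items already inserted have total size above $2k$. This is impossible. Hence all items
are placed, and $k$ bins are empty.
\end{proof}

\section{Larger Groups}

A group of size above $\frac m2$ may need all $m$ bins, so neither
Theorem~\ref{thm:ksss}(b) nor Theorem~\ref{thm:pack} need apply to it. Instead, we pack
it in unlabelled bins and choose the labels afterwards.

\begin{lemma}\label{lem:konig}
Given a packable group $G$ with $s(G)\le2m/3$, one can find in polynomial time a packing
of $G$ of profit at least $\phi(G)/6$.
\end{lemma}

\begin{proof}
Take an almost feasible assignment $(U_1,\dots,U_m)$ of $G$ from
Theorem~\ref{thm:ksss}(a). Divide each $U_j$ into \emph{pieces}. Start with single items,
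and keep merging two pieces whose total size is at most $\frac13$. In the end, any two
pieces of $U_j$ have total size above $\frac13$, so any six have total size above $1$.
Deleting one piece brings the load of $U_j$ down to at most $1$. Hence $U_j$ has at most six
pieces. Call a piece \emph{thin} if its size is at most $\frac16$. Each $U_j$ has at most
one thin piece.

We pack the pieces, unbroken, in $m$ unlabelled bins. The pieces of size above $\frac13$ are
single items, and at most two of them fit in a bin. A maximum matching among the pairs that
fit therefore packs them in the minimum number of bins. This number is at most $m$, as $G$
is packable. Next, add the pieces with sizes in $(\frac16,\frac13]$ by
Observation~\ref{obs:insert}.

Let $y_v$ be the current load of unlabelled bin $v$. This bin holds at most $6y_v$ pieces,
and it has room for $\lfloor6(1-y_v)\rfloor$ thin pieces. Since
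\[
\sum_v\lfloor6(1-y_v)\rfloor\ge5m-6s(G)\ge m,
\]
all thin pieces can be added within these quotas. Each unlabelled bin then holds at most six
pieces.

Form a bipartite multigraph between the unlabelled bins and $[m]$. A piece of $U_j$ that lies
in $v$ gives an edge $vj$, whose weight is the profit of the piece in bin $j$. The total
weight is at least $\phi(G)$, and all degrees are at most $6$. By K\H{o}nig's edge colouring
theorem, the edges split into six matchings. So a maximum weight matching has weight at least
$\phi(G)/6$. Extend it to a bijection, and label the bins accordingly.
\end{proof}

\begin{theorem}\label{thm:large}
\ggap$(\frac23)$ has a deterministic approximation algorithm with ratio
$\frac{e-1}{8e-6}>0.109$.
\end{theorem}

\begin{proof}
Return the best of the following solutions.
\begin{enumerate}
\item The output of the $\frac16$-approximation of~\cite{KSSS19} on the groups of size at
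most $m/2$.
\item The packing of Lemma~\ref{lem:konig}, for each group on which its construction succeeds.
\item The packing of Theorem~\ref{thm:ksss}(b) for a collection $X$ that
$\alpha$-approximates $\max\{\psi(X):s(X)\le m/2\}$. Sviridenko's algorithm~\cite{S04} for
monotone submodular maximization under a knapsack constraint finds such an $X$.
\end{enumerate}
If an optimal solution has no group of size above $m/2$, the first solution suffices.
Otherwise, let $G$ be such a group, and let $a$ be its profit in the optimal solution. The
other groups of that solution have total size below $m/2$. The second and third options
therefore give at least $a/6$ and $\frac\alpha2(\OPT-a)$, respectively. The larger of these is
at least $\OPT/(6+2/\alpha)=\frac{e-1}{8e-6}\OPT$.
\end{proof}

\section{Hardness of Approximation}

Let $H$ be a regular graph on a set $V$ of $n$ vertices, and let $K$ be its random walk
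matrix, which is symmetric. The \emph{expansion} of $A\subseteq V$ is the probability that one
step from a uniform vertex of $A$ leaves $A$. Measures, densities, inner products, norms and
relative entropies on $V$ and its powers are taken with respect to the uniform distribution.

The \emph{Small-Set Expansion Hypothesis} (SSEH) of Raghavendra and
Steurer~\cite{RS10} (see also~\cite{RST12}) states that for every $\eta>0$ there is $\mu>0$
for which it is NP-hard to distinguish between two cases:
\begin{itemize}
\item \textsc{Yes}: some set of $\mu n$ vertices has expansion at most $\eta$.
\item \textsc{No}: every set of $\mu n$ vertices has expansion at least $1-\eta$.
\end{itemize}

\begin{theorem}\label{thm:hard}
Assume SSEH. For all constants $\delta>0$ and $c>\frac14$, it is NP-hard to $c$-approximate
\ggap$(\delta)$. This holds even if there are only two item sizes and every group has size at
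most $2$.
\end{theorem}

The reduction uses tuples of vertices whose coordinates are permuted and partly resampled.
This device comes from~\cite{RS10,RST12}. It was applied to biclique and dense subgraph
problems in~\cite{M17,GL22}. We need a resampled tuple to be close to uniform in total
variation, and we prove this by an entropy argument.

\subsection{The Reduction}

We may assume that $n$ is larger than any given constant. In the \textsc{No} case, every
$W\subseteq V$ satisfies
\begin{equation}\label{eq:sse}
\langle\one_W,K\one_W\rangle\le2\eta\mu\cdot\max\{1,|W|/(\mu n)\}^2.
\end{equation}
Indeed, the left side is monotone in $W$, and it is at most $\eta\mu$ when $|W|=\mu n$. For
larger $W$, average over the subsets of $W$ of size $\mu n$. A random such subset contains any
two given vertices of $W$ with probability at least $\frac12(\mu n/|W|)^2$. Taking $W=V$ shows
that large \textsc{No} instances exist only if $\mu\le2\eta$, so we assume this inequality.

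Fix a rational $\eps\in(0,\frac1{10})$. For an integer $k$, put
\[
\beta=\frac8{\eps k},\qquad z=\Big(\frac\eps{4k}\Big)^k,\qquad
\Lambda=\frac1{\eps^2z},\qquad M=\frac{64\Lambda^2\ln\Lambda}\eps.
\]
Since $\ln\Lambda=O(k\log k)$, we can choose $k$ so that $\beta\le1$ and
$10\beta^2\ln\Lambda\le2\eps^2$. Apply SSEH with
$\eta=\min\{\eps/(2k),\,1/(4M^2\Lambda^2)\}$ to obtain $\mu$. Let $N=\lceil\eps/\mu\rceil$ and
$D=(\ln\Lambda)/N$. From $\mu\le2\eta\le\eps/k$ we get
\[
N\ge k,\qquad\eps\le N\mu\le2\eps,\qquad\mu\le D\le(\mu\ln\Lambda)/\eps.
\]

For $u\in V^{2N}$, define a random tuple $Y(u)\in V^N$ as follows. Permute the coordinates of
$u$ uniformly at random, obtaining $(X_1,\dots,X_{2N})$. Independently for each $t\le N$, let
$Y_t$ be a random neighbour of $X_t$ with probability $\beta$, and a uniform vertex otherwise.

The \ggap\ instance has $\lfloor zn^N\rfloor$ bins with label $y$, for every $y\in V^N$. Thus
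\[
zn^{2N}/2\le m\le zn^{2N}.
\]
Let $J(u)$ be a uniform bin among those labelled $Y(u)$. For every $u\in V^{2N}$ there is a
group $G_u$, which consists of
\begin{itemize}
\item one \emph{blocker}, of size $1$ and profit $0$; and
\item for each bin $j$, one \emph{tiny} item of size $1/(mn^{2N})$, with profit $\Pr[J(u)=j]$
in bin $j$ and profit $0$ elsewhere.
\end{itemize}
The tiny items of all groups have total size $1$, so each group has size at most
$2\le\delta m$. As $N$ is a constant, the instance can be built in polynomial time.

\subsection{Analysis}

The two cases are described by the following lemmas, which we prove after deriving the theorem.

\begin{lemma}\label{lem:yes}
In the \textsc{Yes} case there are $S_0\subseteq V^{2N}$ of measure at least $z$, and a
non-empty $Z\subseteq V^N$ of measure at most $2\eps$, such that $\Pr[Y(u)\in Z]\ge1-2\eps$
for all $u\in S_0$.
\end{lemma}

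\begin{lemma}\label{lem:no}
In the \textsc{No} case, let $u$ be uniform in a set $S\subseteq V^{2N}$ of measure at least
$\eps z$. Then $Y(u)$ is within total variation distance $2\eps$ of the uniform distribution.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In the \textsc{Yes} case, let $m'\ge(1-2\eps)m$ be the number of bins with labels outside $Z$.
Select $m'$ groups from $S_0$, which is possible since $|S_0|\ge m$. Put their blockers in these
$m'$ bins. Put each of their tiny items in its own bin if that bin has a label in $Z$, and in
any bin with a label in $Z$ otherwise. The profit is at least $(1-2\eps)^2m$.

In the \textsc{No} case, consider a solution that selects a set $S$ of $\theta m$ groups. Their
blockers fill $\theta m$ bins, so $\theta\le1$. The tiny items lie in the set $F$ of the
$(1-\theta)m$ other bins. Hence the profit is at most $\sum_{u\in S}\Pr[J(u)\in F]$. If
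$\theta\le2\eps$, this is at most $2\eps m$. Otherwise $S$ has measure at least $\eps z$, and
Lemma~\ref{lem:no} bounds the profit by
\[
\theta m(1-\theta+2\eps)\le(\tfrac14+2\eps)m.
\]
The ratio between the two cases tends to $\frac14$ as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Let $A$ have measure $\mu$ and expansion at most $\eta$. Let $Z$ be the set of tuples in $V^N$
with a coordinate in $A$. Its measure is at most $N\mu\le2\eps$.

Let $A'=\{a\in A:(K\one_A)(a)\ge\frac12\}$. By Markov's inequality, $A'$ has measure at least
$(1-2\eta)\mu\ge\mu/2$. Let $S_0$ be the set of tuples in $V^{2N}$ with at least $k$ coordinates
in $A'$. Divide the $2N$ positions into $k$ blocks, each of length at least $N/k$. In a uniform
tuple, each block meets $A'$ with probability at least $1-e^{-\eps/(2k)}\ge\eps/(4k)$,
independently of the others. So $S_0$ has measure at least $z$.

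Fix $u\in S_0$, and fix $k$ of its coordinates that lie in $A'$. The number of these that are
permuted into the first $N$ positions is hypergeometric, with mean $k/2$ and variance at most
$k/4$. By Chebyshev's inequality, it is below $k/4$ with probability at most $4/k\le\eps$. Given
the permutation, each such position $t$ has $Y_t\in A$ with probability at least $\beta/2$,
independently. Hence $\Pr[Y(u)\notin Z]\le\eps+e^{-\beta k/8}=\eps+e^{-1/\eps}\le2\eps$.
\end{proof}

For Lemma~\ref{lem:no} we first bound the contribution of a single coordinate.

\begin{lemma}\label{lem:step}
In the \textsc{No} case, let $h:V\to[0,\Lambda]$ satisfy $\E h=1$ and $\E[h\ln h]\le D$. Then
$\|K(h-1)\|^2\le10D$.
\end{lemma}

\begin{proof}
The function $x\ln x-x+1$ is at least $(x-1)^2/4$ on $[0,2]$, and at least $\frac14$ for $x>2$.
Its expectation at $x=h$ is at most $D$. Let $A=\{h>2\}$, and write $h-1=g_1+g_2$ with
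$g_2=(h-1)\one_A$. It follows that $\|g_1\|^2\le4D$, and that $A$ has measure at most $4D$.
Also, $0\le g_2\le\Lambda\one_A$.

Let $\tau=1/(8\Lambda^2)$ and $B=\{K\one_A>\tau\}$. By Markov's inequality, $A\cup B$ has measure
at most $4D+4D/\tau\le64\Lambda^2D\le M\mu$. Since $0\le K\one_A\le1$,
inequality~\eqref{eq:sse} for $W=A\cup B$ gives
\[
\|K\one_A\|^2\le\tau\,\E[K\one_A]+\langle\one_B,K\one_A\rangle
\le4D\tau+2\eta\mu M^2\le D/\Lambda^2.
\]
As $K$ does not increase norms, $\|K(h-1)\|^2\le2\|g_1\|^2+2\Lambda^2\|K\one_A\|^2\le10D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
The tuple $X=(X_1,\dots,X_{2N})$ is exchangeable, and its density is at most $1/(\eps z)$. Call a
prefix $x\in V^{t-1}$ \emph{good} if $\Pr[X_{<t}=x]\ge\eps n^{-(t-1)}$, and \emph{bad} otherwise.
The minimal bad prefixes define disjoint subsets of $V^{2N}$. The probability of each subset is
at most $\eps$ times its measure. So $X$ has a bad prefix with probability at most $\eps$.

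Let $t\le N$, and condition on $X_{<t}=x$ for a good $x$. At least $N$ coordinates remain. Their
joint density is at most $\Lambda$, so their joint relative entropy is at most $\ln\Lambda$. By
exchangeability they all have the same marginal density $h$, and $h\le\Lambda$. Relative entropy
with respect to a product measure is at least the sum of the relative entropies of the marginals.
Hence $\E[h\ln h]\le(\ln\Lambda)/N=D$.

The conditional density of $Y_t$ is $q=1+\beta K(h-1)$. By Lemma~\ref{lem:step}, its relative
entropy is
\[
\E[q\ln q]\le\E[q(q-1)]=\beta^2\|K(h-1)\|^2\le10\beta^2D.
\]

Let $Y'_t=Y_t$ if $X_{<t}$ is good, and let $Y'_t$ be a fresh uniform vertex otherwise. Then
$\Pr[Y'\ne Y]\le\eps$. Given any value of $X_{<t}$, the vertex $Y'_t$ is independent of $Y'_{<t}$
and has relative entropy at most $10\beta^2D$. By convexity, the same bound holds given any value
of $Y'_{<t}$. By the chain rule, $Y'$ has relative entropy at most
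$10\beta^2DN=10\beta^2\ln\Lambda\le2\eps^2$. Pinsker's inequality shows that $Y'$ is within
distance $\eps$ of uniform. So $Y$ is within distance $2\eps$ of uniform.
\end{proof}

\section{Discussion and Future Work}

We raised the ratio for \ggap$(\frac12)$ from $\frac16$ to more than $0.196$, and showed that
$\frac23$ is the threshold on $\delta$ for a constant ratio. We have not determined the best ratio
for \ggap$(\frac12)$. Under SSEH it lies between $0.196$ and $\frac14$. Our analysis reaches its
minimum $\rho$ when all groups are small, where the loss in the greedy selection is multiplied by
the factor $2$ of Theorem~\ref{thm:ksss}(b). Treating these two steps together seems the natural
route towards $\frac14$.

For $\frac12<\delta\le\frac23$ our ratio is only $0.109$. The main loss is in
Lemma~\ref{lem:konig}, so it would be useful to extend Theorem~\ref{thm:pack} to all packable sets
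of size at most $\frac{2m}3$. It would also be interesting to derandomize
Algorithm~\ref{alg:main}, and to prove Theorem~\ref{thm:hard} without SSEH.

\begin{thebibliography}{99}

\bibitem{AF16}
R.~Adany, M.~Feldman, E.~Haramaty, R.~Khandekar, B.~Schieber, R.~Schwartz, H.~Shachnai and
T.~Tamir. All-or-nothing generalized assignment with application to scheduling advertising
campaigns. \emph{ACM Transactions on Algorithms}, 12(3), 2016.

\bibitem{CZ16}
L.~Chen and G.~Zhang. Packing groups of items into multiple knapsacks. In \emph{STACS},
LIPIcs 47, 28:1--28:13, 2016.

\bibitem{FV06}
U.~Feige and J.~Vondr\'ak. Approximation algorithms for allocation problems: improving the
factor of $1-1/e$. In \emph{FOCS}, 2006.

\bibitem{FL81}
W.~Fernandez de la Vega and G.~S.~Lueker. Bin packing can be solved within $1+\eps$ in linear
time. \emph{Combinatorica}, 1(4):349--355, 1981.

\bibitem{FGMS11}
L.~Fleischer, M.~X.~Goemans, V.~S.~Mirrokni and M.~Sviridenko. Tight approximation algorithms
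for maximum separable assignment problems. \emph{Mathematics of Operations Research},
36(3):416--431, 2011.

\bibitem{GL22}
S.~Ghoshal and E.~Lee. A characterization of approximability for biased CSPs. In \emph{STOC},
2022. arXiv:2201.04617.

\bibitem{KSSS19}
A.~Kulik, K.~Sarpatwar, B.~Schieber and H.~Shachnai. Generalized assignment via submodular
optimization with reserved capacity. In \emph{ESA}, 2019. arXiv:1907.01745.

\bibitem{M17}
P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest
at-least-$k$-subgraph from the small set expansion hypothesis. arXiv:1705.03581, 2017.

\bibitem{RS10}
P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{STOC},
2010.

\bibitem{RST12}
P.~Raghavendra, D.~Steurer and M.~Tulsiani. Reductions between expansion problems. In
\emph{CCC}, 2012. arXiv:1011.2586.

\bibitem{ST93}
D.~B.~Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem.
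\emph{Mathematical Programming}, 62:461--474, 1993.

\bibitem{S04}
M.~Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint.
\emph{Operations Research Letters}, 32(1):41--43, 2004.

\end{thebibliography}
\end{document}
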